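# Coarse-grained observations of an $N$-state Markovian system can be fitted by $2^{\Theta(N^2)}$ isolated sets of transition rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Jia reduced parameter inference for a coarse-grained Markovian system to $S$ equations in $|E|$ unknown rates, and left unique solvability to be checked case by case. We determine, up to a constant in the exponent, how many isolated solutions these equations can have. For every $N$ divisible by five, we construct a bidirectional $N$-state topology with two clusters and $|E|=S$ for which, on an open set of rates, there are at least $2^{N^2/50}$ isolated positive solutions. No two of them differ by a relabeling of microstates. Under the usual nondegeneracy assumption on dwell times, no system has more than $2^{O(N^2)}$. Exponents of order $N^2$ persist when the statistics outnumber the rates by any fixed factor. Moreover, a single equilibrium observation is compatible with every choice of driving direction on $N^2/100$ edge-disjoint cycles. The rates in our examples span many orders of magnitude.

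*Introduction* — A recording of an ion channel shows whether the channel is open or closed, but not which conformation it occupies. The same holds for many single-molecule and single-cell experiments: the system is modeled by a Markov chain, and the detector reports only the cluster that contains the current microstate. Wu and Jia [1] showed that an infinitely long record of this kind is summarized by $S$ sufficient statistics. For a given topology with $|E|$ rates, inference amounts to solving $S$ equations. They proved uniqueness for the ladder model and for some cyclic and linear models, and suggested Gröbner bases for other cases with $S\ge|E|$.

Suppose that the count $S\ge|E|$ succeeds, in the sense that the true rates are an isolated solution. Two questions remain: (i) how many other sets of positive rates can fit the same record? (ii) How much can these competing explanations disagree about the thermodynamics of the system?

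Among earlier studies, some [2–4] count the identifiable parameters and describe equivalent models by similarity transformations. Some [5] exhibit small channel models with several solutions. Others [6,7] compute the number of solutions for star-shaped and cyclic compartmental models. There the ambiguity comes from permuting time constants and is factorial in $N$. Recently, local and global identifiability were separated for linear dynamic networks [8], and the complexity of deciding identifiability was studied for hidden Markov models [9]. The largest solution counts that we know of in this literature are of order $2^{O(N\log N)}$.

Here we show that the true worst case is $2^{\Theta(N^2)}$, already for an on/off signal. We pack quadratically many copies of a five-state network into $N$ microstates, so that the copies share states but can be switched independently. The packing adapts two ideas from other fields: Strassen's degeneration of matrix multiplication into quadratically many independent products [10], and the use of points and lines to produce many unique shortest paths [11].

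*Model* — Consider an irreducible continuous-time Markov chain on $N$ microstates with generator $Q=(q_{xy})$ and steady state $\pi$. Its topology is $E=\{(x,y):x\ne y,\ q_{xy}>0\}$, and we call $E$ *bidirectional* if it contains the reverse of each of its edges. The microstates are divided into clusters $A_1,\dots,A_n$ with $n\ge2$. Block-diagonal matrices always refer to this partition, and $\mathbf 1$ is the column vector of ones. We set
$$
S=\sum_{i\ne j}|A_i||A_j|,\qquad D=\sum_i|A_i|(|A_i|-1),
$$
so that $S+D=N(N-1)$.

We call $Q$ *regular* if each survival probability $\pi_{A_i}e^{Q_{A_i}t}\mathbf 1$ is a sum of $|A_i|$ distinct exponentials with nonzero coefficients. This is the generic situation, in which the statistics of Ref. [1] can be read from the record. All our results concern regular generators.

*Sufficient statistics* — Let $\Phi$ be the block-diagonal matrix whose rows are the left eigenvectors of the blocks $Q_{A_i}$, normalized by $\Phi\mathbf 1=\mathbf 1$. The sufficient statistics are the $S$ entries of the off-diagonal blocks of $\Lambda=\Phi Q\Phi^{-1}$. Up to the ordering of eigenvalues, they determine and are determined by the law of the record [1,2]. Inference asks for the generators $Q'$ with topology $E$ that satisfy
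$$
\Lambda_{A_iA_j}(Q')=\Lambda_{A_iA_j}(Q),\qquad i\neq j. \tag{1}
$$
We call these the *solutions* for $Q$. Unless stated otherwise, their rates on $E$ are real and positive.

Since $\Lambda\mathbf 1=0$, Eq. (1) fixes all of $\Lambda$. Taking $T=\Phi^{-1}\Phi'$ shows that it is equivalent to Kienker's relation [3]
$$
QT=TQ',\qquad T\mathbf 1=\mathbf 1, \tag{2}
$$
with $T$ block diagonal. The $i$th block of $T$ sends $(Q'_{A_i})^k\mathbf 1$ to $(Q_{A_i})^k\mathbf 1$, and the latter vectors span by regularity. Hence $T$ is invertible and is determined by $Q'$.

A solution is *simple* if the linearization of Eq. (2) in $T$ and the rates has trivial kernel. Simple solutions are isolated. Writing $\delta T=TX$ gives $\delta Q'=Q'X-XQ'$, and any $X$ can be made to satisfy $X\mathbf 1=0$ by subtracting a diagonal matrix. Simplicity is therefore equivalent to the following condition:

**(S)** If $X$ is block diagonal and $Q'X-XQ'$ vanishes at all off-diagonal positions outside $E$, then $X$ is diagonal.

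This requires at least $D$ missing edges, that is, $S\ge|E|$.

*Parameter inference* — Our first result answers question (i) for two clusters.

**Theorem 1.** *Let $N=5m$, $|A_1|=3m$ and $|A_2|=2m$. There is a bidirectional topology with $|E|=S$ that has the following properties.*

*(i) On a nonempty open set of rates, $Q$ is regular and Eq. (1) has at least $2^{N^2/50}$ simple solutions, no two of which differ by a relabeling of microstates.*

*(ii) For almost every choice of rates, Eq. (2) has finitely many complex solutions, and their number is at least $2^{N^2/50}$.*

Part (ii) shows that an algebraic solver which lists the complex solutions before testing positivity must list that many, even for typical rates.

The next result shows that the order $N^2$ of the exponent is optimal, and it covers every partition. For a given partition, let $K$ be the largest number of simple solutions over all topologies and all regular generators. In $K$, solutions that differ by a relabeling are counted separately.

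**Theorem 2.** *For every partition, with $R=\min(S,D)$,*
$$
2^{R/500}\le K\le\binom{D+R}{R}\le 4^D. \tag{3}
$$
*The number of isolated solutions for a regular generator, simple or not, is at most $9^D$.*

If no cluster has more than $(1-\delta)N$ microstates, then $S\ge\delta N^2\ge\delta D$. In that case
$$
\delta D/500\le\log_2K\le2D .
$$
Thus, in the worst case, the record leaves a fixed amount of information undetermined for each pair of microstates in a common cluster.

One might hope to remove this ambiguity by demanding many more statistics than rates. No fixed factor suffices.

**Theorem 3.** *For all $k,m\ge1$ there is a bidirectional topology with two clusters, $N=5km+1$, $|E|=12km^2+2k$ and $S\ge(6k/7)|E|$, with the following property. On a nonempty open set of rates, $Q$ is regular and Eq. (1) has at least $2^{|E|/28}$ simple solutions, no two of which differ by a relabeling.*

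We now describe the construction in three steps.

1) The bow-tie model. Take five states $x_0,\dots,x_4$, with $x_1,x_2,x_3$ in one cluster and $x_0,x_4$ outside it. Join them into two triangles $x_0x_1x_2$ and $x_2x_3x_4$. To see the source of the ambiguity, keep only transitions that increase the index, and give the three inner states equal escape rates. The Laplace transform of the passage from $x_0$ to $x_4$ then has one factor for each triangle. The zeros of these factors can be exchanged, as in any cascade of linear systems:
$$
\Big(1+\frac\kappa z\Big)\Big(1+\frac1z\Big)=\Big(\kappa+\frac\kappa z\Big)\Big(\frac1\kappa+\frac1z\Big).
$$
This suggests one binary choice for the forward rates and another for the backward rates.

2) Packing. Let $d$ be a metric on the microstates. Say that $z$ is *between* $x$ and $y$ if $z\ne x,y$ and $d(x,z)+d(z,y)=d(x,y)$. From now on, a *bow tie* is a tuple $(x_0,\dots,x_4)$ of distinct states, placed in clusters as above, with one further property. For all $i<j$ with $(i,j)\ne(0,4)$, the states between $x_i$ and $x_j$ must be exactly $x_{i+1},\dots,x_{j-1}$. The bow tie *owns* these nine unordered pairs.

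Suppose that $L$ bow ties own disjoint sets of pairs. Start from the uncoupled topology [3,4], in which two states are joined exactly when they lie in different clusters. For each bow tie, delete the links $\{x_0,x_3\}$ and $\{x_1,x_4\}$, and add the links $\{x_1,x_2\}$ and $\{x_2,x_3\}$. The resulting topology $E$ is bidirectional and has $|E|=S$. Within a bow tie, we abbreviate $q_{x_ix_j}$ to $q_{ij}$.

**Proposition.** *Let $0<2\eta<F$. There is a regular generator $Q$ with topology $E$ that has $4^L$ simple solutions $Q^{s,t}$, indexed by $s,t\in\{0,1\}^L$, with the following properties.*

*(a) On the $\ell$th bow tie, the rates of $Q^{s,t}$ satisfy*
$$
\Big|\ln\frac{q_{01}q_{12}}{q_{02}}-s_\ell F\Big|<\eta,\qquad
\Big|\ln\frac{q_{21}q_{10}}{q_{20}}-t_\ell F\Big|<\eta. \tag{4}
$$

*(b) No two of these solutions differ by a relabeling.*

*(c) $Q$ and all $Q^{s,s}$ satisfy detailed balance.*

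*(d) Every generator with topology $E$ that is close enough to $Q$ is regular and has $4^L$ simple solutions satisfying (a) and (b).*

The proof, given in the End Matter, attaches a factor $\varepsilon^{d(x,y)}$ to each pair $(x,y)$. As $\varepsilon\to0$, only geodesic paths survive in matrix products, and the equations for different bow ties decouple.

3) The grid model. A *grid of height $m$* consists of the points $(j,y)$ with $j\in\{0,\dots,4\}$ and $y\in\{1,\dots,m\}$, equipped with the Euclidean metric. Let $A_1$ be the three inner columns and $A_2$ the two outer columns. Whenever $y\equiv y'\pmod 4$, the segment from $(0,y)$ to $(4,y')$ contains five grid points, and these form a bow tie. Two such segments share at most one point, so they own disjoint sets of pairs. By the Cauchy–Schwarz inequality, their number satisfies
$$
L\ge m^2/4=N^2/100. \tag{5}
$$
The Proposition now gives Theorem 1(i). The rest of Theorems 1–3 is proved in the End Matter.

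*Nonequilibrium identification* — We turn to question (ii). The affinity of the cycle $x_0\to x_1\to x_2\to x_0$ is
$$
\ln\frac{q_{01}q_{12}q_{20}}{q_{10}q_{21}q_{02}} .
$$
A nonzero affinity implies a nonequilibrium steady state (NESS). By Eq. (4), the affinity of the $\ell$th such triangle in $Q^{s,t}$ lies within $2\eta$ of $(s_\ell-t_\ell)F$. Hence $Q^{s,t}$ is in a NESS whenever $s\ne t$. Applying the Proposition to the grid, with a sufficiently small tolerance, proves the following.

**Theorem 4.** *The topology of Theorem 1 contains $L\ge N^2/100$ edge-disjoint triangles with the following property. For any $F,\eta>0$ there is a regular equilibrium generator such that, for every $\sigma\in\{-1,0,1\}^L$, Eq. (1) has a simple solution whose affinity on the $\ell$th triangle is within $\eta$ of $\sigma_\ell F$ for all $\ell$. At least $2^L$ solutions are in equilibrium, and at least $4^L-2^L$ are in a NESS.*

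That a NESS can imitate equilibrium is known from the three-state model [1,12], which has fewer statistics than rates. In Theorem 4 the topology is given, $S=|E|$, and each of these solutions is locally determined by the record. Even so, the record admits every pattern of driving directions on the $L$ triangles, with affinities as large as we wish. No nonequilibrium criterion based on the record and the topology can distinguish these systems.

*Conclusions and discussion* — When the counting condition $S\ge|E|$ leads to isolated solutions, there can still be $2^{\Theta(N^2)}$ of them, and never more. The ambiguity occurs on open sets of rates and survives any fixed surplus of statistics. It also reaches the cycle affinities.

Our results have three limitations. First, we have not optimized the constants. Second, when one cluster contains almost all microstates, the exponents in Eq. (3) differ by a factor of order $\ln(N^2/S)$. This factor is needed for clusters of sizes $1$ and $N-1$, where $K\ge(N-1)!$, and we do not know the correct order in between. Third, our examples have widely separated rates and small fluxes. We do not claim that typical rates have many *positive* solutions. It would be interesting to know whether Theorem 1(i) can hold with all rates within a fixed ratio of one another.

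## End matter

*Appendix A: Two preliminary facts* — It is convenient to drop the condition on row sums. Call a real matrix $M$ *admissible* for a strongly connected topology $E$ if its off-diagonal entries are positive on $E$ and zero elsewhere. By the Perron–Frobenius theorem, its eigenvalue $\rho$ of largest real part is real and simple, with a positive eigenvector $h$. With $H=\mathrm{diag}(h)$, the matrix
$$
G(M)=H^{-1}MH-\rho I
$$
is a generator with topology $E$. Every generator $\tilde Q$ with this topology near $G(M)$ equals $G(\tilde M)$ for an admissible $\tilde M$ near $M$, namely $\tilde M=H\tilde QH^{-1}+\rho I$.

**Fact 1.** *If $M,M'$ are admissible and $MT=TM'$ with $T$ block diagonal and invertible, then $Q=G(M)$ and $Q'=G(M')$ are related as in Eq. (2).*

Indeed, $M$ and $M'$ have the same $\rho$, so $\tilde T=H^{-1}TH'$ satisfies $Q\tilde T=\tilde TQ'$. The nonzero vector $\tilde T\mathbf 1$ lies in the kernel of $Q$, so it is a multiple of $\mathbf 1$. Rescaling $\tilde T$ proves the claim.

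Condition (S) and the ratios in Eq. (4) are unchanged by diagonal similarities and by adding multiples of $I$. They can therefore be checked on $M'$.

**Fact 2.** *Let $E$ be bidirectional, and suppose that its edges between different clusters already connect all states. Then $G(M)$ is regular for a dense set of symmetric admissible $M$. Regularity also holds on an open set of rates on $E$ whose complement has measure zero.*

By the Vandermonde factorization of a Hankel matrix, $Q$ is regular exactly when
$$
\prod_i\operatorname{disc}(Q_{A_i})\,\det\big[\pi_{A_i}Q_{A_i}^{\,j+l}\mathbf 1\big]_{0\le j,l<|A_i|}\ne0,
$$
where disc is the discriminant of the characteristic polynomial. For $Q=G(M)$, this expression is analytic in $M$ as long as $M$ is irreducible. Take a symmetric admissible $M$ with distinct diagonal entries, and let its off-diagonal entries within clusters tend to zero. The limit is still irreducible. Its survival probabilities are $\sum_{x\in A_i}\pi_xe^{q_{xx}t}$, so it is regular. Hence the expression does not vanish identically on the convex set of symmetric admissible matrices, nor on the convex set of generators with topology $E$. This proves Fact 2.

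The topology of the Proposition meets the hypothesis of Fact 2. The deleted link $\{x_0,x_3\}$ is bypassed by the path $x_0,x_2,x_4,x_3$, and $\{x_1,x_4\}$ is bypassed by $x_1,x_0,x_2,x_4$. These paths use only links between clusters that are owned by the same bow tie, so none of their links is deleted.

*Appendix B: Proof of the Proposition* — Given $M$, we solve
$$
MT=TM', \tag{6}
$$
where $T$ is block diagonal with unit diagonal, and $M'$ is supported on $E$ and the diagonal. There are $N^2$ equations and $D+S+N=N^2$ unknowns.

*Step 1: Scaling.* Write
$$
M_{xy}=\varepsilon^{d(x,y)}a_{xy},\qquad M'_{xy}=\varepsilon^{d(x,y)}b_{xy},\qquad T_{xy}=\varepsilon^{d(x,y)}\tau_{xy}.
$$
Here $a$ is a fixed symmetric admissible matrix with distinct diagonal entries $a_{xx}=\theta_x$, chosen below. For $\varepsilon>0$, Eq. (6) is equivalent to
$$
\sum_z\varepsilon^{\,d(x,z)+d(z,y)-d(x,y)}\,(a_{xz}\tau_{zy}-\tau_{xz}b_{zy})=0\quad\text{for all }x,y. \tag{7}
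$$
All exponents are nonnegative, so the coefficients extend continuously to $\varepsilon=0$. There the diagonal equations read $b_{xx}=\theta_x$, and the others become
$$
b_{xy}=a_{xy}+(\theta_x-\theta_y)\tau_{xy}+\sum_{z\text{ between }x,y}(a_{xz}\tau_{zy}-\tau_{xz}b_{zy}). \tag{8}
$$

*Step 2: Owned pairs.* Put $\kappa=e^F$. On every bow tie, set
$$
a_{01}=a_{02}=a_{23}=a_{24}=a_{34}=1,\qquad a_{12}=\kappa .
$$
Admissibility requires $a_{03}=a_{13}=a_{14}=0$.

By the betweenness condition, the nine equations (8) for the owned pairs in increasing order form a closed system. The nine equations in decreasing order form another. Reversing the numbering turns the second system into the first, with the values of $a_{12}$ and $a_{23}$ exchanged. We treat both at once by writing $(a_{12},a_{23})=(\beta,\gamma)$, which is $(\kappa,1)$ in the forward direction and $(1,\kappa)$ in the backward direction.

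Let $\mu=\theta_{x_1}-\theta_{x_2}$ and $\nu=\theta_{x_2}-\theta_{x_3}$. The only unknown entries of $\tau$ are $u=\tau_{12}$, $v=\tau_{23}$ and $w=\tau_{13}$. The six edges give
$$
b_{01}=b_{34}=1,\quad b_{02}=1+u,\quad b_{24}=1-v,\quad b_{12}=\beta+\mu u,\quad b_{23}=\gamma+\nu v .
$$
The missing edges $(0,3)$, $(1,4)$ and $(1,3)$ give, respectively,
$$
v+w=0,\qquad u(1-v)+w=0,\qquad(\mu+\nu)w+\beta v-u(\gamma+\nu v)=0 .
$$
The first two equations force $w=-v$, $v\ne1$ and $u=v/(1-v)$. The third then becomes
$$
v\,\big[\beta-\gamma-\mu-\nu-(\beta-\mu)v\big]=0. \tag{9}
$$

If all $\theta_x$ are small, Eq. (9) has two simple roots: $v=0$ and a root near $1-\gamma/\beta$. Each elimination above solved for a variable with a nonzero coefficient. The Jacobian of the nine equations is therefore nonsingular at both solutions. As $\theta\to0$, the values of $(b_{01},b_{02},b_{12},b_{23},b_{24},b_{34})$ tend to
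$$
(1,1,\beta,\gamma,1,1)\qquad\text{and}\qquad(1,\beta/\gamma,\beta,\gamma,\gamma/\beta,1),
$$
respectively. Both vectors are positive.

Put $s_\ell=1$ if the forward system of the $\ell$th bow tie takes the root $v=0$, and $s_\ell=0$ otherwise. Define $t_\ell$ in the same way for the backward system. In the original numbering,
$$
s_\ell=1\iff b_{02}=1,\qquad t_\ell=1\iff b_{20}=1. \tag{10}
$$
As $\theta\to0$, we have $b_{01}b_{12}/b_{02}\to\kappa^{s_\ell}$ and $b_{21}b_{10}/b_{20}\to\kappa^{t_\ell}$. Fix distinct $\theta_x$ so small that all these entries of $b$ are positive and Eq. (4) holds with $b$ in place of $q$.

*Step 3: The remaining pairs.* Treat the pairs that are not owned in order of increasing distance. The sum in Eq. (8) involves only strictly shorter pairs, so its value is already known for each $(s,t)$.

- If $x$ and $y$ lie in one cluster, then $a_{xy}=b_{xy}=0$. Equation (8) determines $\tau_{xy}$, because $\theta_x\ne\theta_y$.
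- If they lie in different clusters, then $\tau_{xy}=0$, and Eq. (8) determines $b_{xy}$. We choose $a_{xy}=a_{yx}>0$ so large that $b_{xy}$ and $b_{yx}$ are positive for all $4^L$ labels $(s,t)$.

These choices do not affect Step 2. The system at $\varepsilon=0$ thus has exactly $4^L$ solutions, each with $b>0$ on $E$. Order the equations and unknowns as follows: the diagonal, then the bow ties, then the remaining pairs by distance. The full Jacobian is block triangular with nonsingular diagonal blocks, so it is nonsingular.

*Step 4: Positive $\varepsilon$.* By the implicit function theorem, each of these solutions continues to a locally unique solution of Eq. (7) for small $\varepsilon>0$, with nonsingular Jacobian. The corresponding $M'$ is admissible, and $T$ is invertible because $T\to I$. The powers of $\varepsilon$ cancel in the ratios of Eq. (4), since $x_1$ lies between $x_0$ and $x_2$. By Fact 1, the generators $Q^{s,t}=G(M')$ solve Eq. (2) for $Q=G(M)$, and they satisfy (a).

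These generators are distinct by (a). Their diagonal entries are $\theta_x-\rho+o(1)$, with the same $\rho$ for all of them. For small $\varepsilon$, a permutation carrying one of them to another must therefore be the identity. This proves (b).

To verify (S), let $X$ be block diagonal, with $M'X-XM'$ supported on $E$ and the diagonal. Let $\Delta$ be the diagonal part of $TX$, and put $Y=X-\Delta$. Then $TY$ has zero diagonal, and
$$
(\delta T,\delta M')=(TY,\ M'Y-YM')
$$
lies in the kernel of the linearization of Eq. (6). Hence $Y=0$, and $X$ is diagonal.

*Step 5: Detailed balance.* Let $(T,M')$ be the solution labeled $(s,t)$. Put $U=T^{-1}$, and let $\Gamma$ be the diagonal part of $U$. Transposing $UM=M'U$ and using the symmetry of $M$ and $E$, we see that
$$
T^*=U^{\mathsf T}\Gamma^{-1},\qquad M'^*=\Gamma M'^{\mathsf T}\Gamma^{-1} \tag{11}
$$
is again a solution of Eq. (6).

The scaled entries $\varepsilon^{-d(x,y)}U_{xy}$ solve the scaled form of the linear system $TU=I$. At $\varepsilon=0$, this system is triangular with unit diagonal when pairs are ordered by distance. The scaled entries therefore converge as $\varepsilon\to0$, and $\Gamma\to I$.

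It follows that, in scaled variables, $(T^*,M'^*)$ converges to a solution at $\varepsilon=0$ whose matrix $b$ is the transpose of the original one. By Eq. (10), its label is $(t,s)$. Local uniqueness shows that $(T^*,M'^*)$ is the solution labeled $(t,s)$ for all small $\varepsilon$.

For $s=t$ we obtain $M'=\Gamma M'^{\mathsf T}\Gamma^{-1}$. Then $G(M')$ satisfies detailed balance with weights $(h'_x)^2/\Gamma_{xx}$, where $h'$ is the positive eigenvector of $M'$. Likewise, $G(M)$ satisfies detailed balance with weights $h_x^2$. This proves (c).

*Step 6: Regularity and openness.* Fix a small $\varepsilon>0$. Since the Jacobians are nonsingular, the $4^L$ solutions of Eq. (6) persist for every admissible matrix near $M$, together with (a), (b) and (S). If the perturbed matrix is symmetric, local uniqueness shows that the map (11) still fixes the solutions with $s=t$, so (c) persists as well.

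By Fact 2, we may replace $M$ by a nearby symmetric admissible matrix for which $Q=G(M)$ is regular. Regularity is an open condition, and generators near $Q$ come from admissible matrices near $M$. This gives (d). ∎

*Appendix C: Proofs of Theorems 1(ii) and 3* — For Theorem 1(ii), consider the rational map
$$
\Psi(Q',T)=TQ'T^{-1}.
$$
Here $Q'$ has complex rates on $E$, and $T$ is complex, block diagonal and invertible with $T\mathbf 1=\mathbf 1$. The domain has dimension $S+D$. So does the target, the space of complex matrices with zero row sums.

The differential of $\Psi$ is invertible at a simple solution, so $\Psi$ is dominant. Its fibers therefore have a common finite size $g$ over a nonempty Zariski-open set $W$. Applying the inverse function theorem at the $4^L$ solutions of the Proposition gives $g\ge4^L$.

The fibers over $Q'$ and over $TQ'T^{-1}$ have equal size, because the matrices $T$ form a group. Hence the fiber over $Q'$ has size $g$ whenever $Q'$ lies in the projection of $\Psi^{-1}(W)$. This projection contains a nonempty Zariski-open set, and so contains almost every real choice of rates. By Fact 2, almost every choice is also regular, so distinct points of the fiber have distinct rates. ∎

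For Theorem 3, take $k$ disjoint grids of height $m$, each with the matrix $M$ from Appendix B. Choose all the numbers $\theta_x$ to be distinct. Let $A_2$ consist of all outer columns. Let $A_1$ consist of all inner columns and one extra state $o$. Give $o$ a new diagonal value, and join it in both directions to one outer state of each grid. Then
$$
|E|=12km^2+2k\le14km^2,\qquad S=4km(3km+1)\ge12k^2m^2 .
$$

Let $\tilde M$ be any admissible matrix close to the one just built. Its principal submatrix on grid $c$ has $4^L$ solutions $(T_c,M'_c)$ of Eq. (6). For outer states $x,y$ of that grid, Eq. (6) reads
$$
\big(\tilde M_{xx}-(M'_c)_{yy}\big)(T_c)_{xy}=0 .
$$
Taking first $x=y$ and then $x\ne y$ shows that $T_c$ is the identity on the outer states. Conjugation by $T_1\oplus\dots\oplus T_k\oplus1$ therefore leaves the row and column of $o$ unchanged. By Fact 1, we obtain
$$
4^{kL}\ge2^{km^2/2}\ge2^{|E|/28}
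$$
solutions. As in Step 4, no two of them differ by a relabeling.

It remains to check (S) for each resulting matrix $M'$. Regard $\{o\}$ as a further piece alongside the $k$ grids. Each block $M'_{A_i}$ is a direct sum of matrices $B_c$, one for each piece that meets $A_i$. For small $\varepsilon$, their spectra are close to disjoint sets of diagonal values, and so are disjoint. If $X$ is as in (S), its part $X_{cc'}$ between two different pieces within $A_i$ satisfies
$$
B_cX_{cc'}=X_{cc'}B_{c'} .
$$
This forces $X_{cc'}=0$. Condition (S) for the individual grids then shows that $X$ is diagonal. Finally, Fact 2 provides a nonempty open set of regular generators among the $G(\tilde M)$. ∎

*Appendix D: Proof of Theorem 2* — If $D=0$, then $T=I$ and $K=1$. We therefore assume $D>0$.

For the upper bound we use the two-homogeneous Bézout theorem [13]. It states that $p+q$ equations, each affine in a group of $p$ variables and affine in a second group of $q$ variables, have at most $\binom{p+q}{p}$ nonsingular complex solutions. The same bound holds for a larger number of equations if we count solutions at which the Jacobian has full column rank. Indeed, any finite set of such solutions remains nonsingular for $p+q$ generic linear combinations of the equations.

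Equation (2) is affine in the $D$ free entries of $T$ and affine in the $|E|\le S$ rates. Hence $K\le\binom{D+S}{S}$.

Alternatively, introduce a block-diagonal $U$ with $U\mathbf 1=\mathbf 1$, and impose
$$
UT=I,\qquad(UQT)_{xy}=0\quad\text{for }x\ne y,\ (x,y)\notin E. \tag{12}
$$
These equations are affine in each of two groups of $D$ variables. By (S), their Jacobian has full column rank at a simple solution. Hence $K\le\binom{2D}{D}$, which completes the upper bound in Eq. (3).

Every isolated solution, simple or not, is an isolated point of the real zero set of Eq. (12). Milnor's theorem [14] states that a subset of $\mathbb R^p$ defined by equations of degree at most two has at most $2\cdot3^{p-1}$ connected components. Taking $p=2D$ gives the bound $9^D$.

For the lower bound, first take the uncoupled topology with distinct escape rates. This generator is regular, and all its relabelings within clusters are distinct simple solutions. Thus
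$$
K\ge\prod_i|A_i|!\ge2^{N-n}. \tag{13}
$$
Let $A_1$ be a largest cluster. There are two cases.

(i) Suppose that $|A_1|<N/2$. Collect clusters one at a time until they contain at least $N/4$ states. This splits the clusters into two families, each with between $N/4$ and $3N/4$ states. One family contributes at least $D/2$ to $D$.

For each cluster $A_i$ in that family, build a grid of height $m_i=\lfloor|A_i|/6\rfloor$. Take its inner columns from $A_i$ and its outer columns from the other family. Since $\sum_i2m_i\le N/4$, the grids can be chosen disjoint. Place them in disjoint rectangles of the Euclidean plane, and place all unused states outside these rectangles. The Proposition and the count $L\ge m^2/4$ of Eq. (5) give
$$
\log_2K\ge\tfrac12\sum_im_i^2 .
$$
Now $|A_i|(|A_i|-1)$ is at most $121m_i^2$ when $|A_i|\ge6$, and at most $5(|A_i|-1)$ otherwise. Together with Eq. (13), this yields
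$$
D/2\le242\log_2K+5\log_2K .
$$
Hence $\log_2K\ge D/500$.

(ii) Suppose that $|A_1|\ge N/2$. Put $r=N-|A_1|$, so that $S\le2rN$. If $r\le2$, then $S\le8|A_1|\le16(|A_1|-1)$, and Eq. (13) suffices.

Otherwise let $m=\lfloor r/3\rfloor\ge r/5$. Build $\lfloor|A_1|/(3m)\rfloor\ge N/(12m)$ grids of height $m$. Their inner columns are disjoint subsets of $A_1$, and they all share the same two outer columns, which lie outside $A_1$.

To define the metric, draw all these grids on the same rectangle and place the unused states at distinct points outside it. Give the inner states of the $c$th grid the label $c\ge1$, and give all other states the label $0$. Let label $0$ be at distance $1$ from every other label, and let distinct nonzero labels be at distance $2$. Define $d$ as the Euclidean distance plus the distance between labels.

A state between the two members of an owned pair of grid $c$ must lie on the segment joining them and carry label $0$ or $c$. It therefore belongs to grid $c$, so the bow ties of each grid remain bow ties. Bow ties of different grids can share only $x_0$ and $x_4$, and that pair is not owned. The Proposition gives
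$$
\log_2K\ge\frac{N}{12m}\cdot\frac{m^2}{2}\ge\frac{Nr}{120}\ge\frac S{240}.
$$
In both cases $\log_2K\ge R/500$. ∎
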